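\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{The Price of Second-Order Self-Concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatmiry and Vempala analyze the Riemannian Langevin Algorithm on Hessian manifolds under second-order self-concordance, which controls one more derivative of the barrier than interior-point methods require. We ask whether this extra derivative can always be obtained by smoothing, and show that its worst-case price in $\R^n$ is a factor of order $\sqrt n$. Every self-concordant barrier can be replaced by one with almost the same Hessian and parameter, third derivative $O(1)$ and fourth derivative $O(\sqrt n)$ in the local norm. Conversely, a small perturbation of the Euclidean ball has a self-concordant barrier with parameter $1.01$, while every barrier on it that also has a bounded fourth derivative has parameter $\Omega(\sqrt n)$. More generally, controlling $k$ derivatives instead of $j\ge3$ multiplies the optimal barrier parameter by $\Theta(n^{(k-j)/(k-2)})$ in the worst case. The proofs use (1) dimension-free cumulant bounds obtained from the derivative flow of Langevin diffusion, and (2) a random sum of $n^{j-1}$ plane waves whose gradient is nearly orthogonal to the gradient of every smoother function.
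\end{abstract}

\section{Introduction}

A barrier $\phi$ turns the interior of a convex body into a Riemannian manifold with metric $g=D^2\phi$. For optimization, it suffices to bound the first derivative of $g$ in terms of $g$ itself. This is self-concordance~\cite{NN94}. Several analyses of sampling algorithms ask for more. Gatmiry and Vempala~\cite{GV22} introduce \emph{second-order self-concordance}, which also bounds $D^2g$, to analyze the Riemannian Langevin Algorithm (RLA). The analysis of discretized Riemannian Hamiltonian Monte Carlo in~\cite{KLSV23} assumes essentially the same property, under the name \emph{highly self-concordant}, and~\cite{GKV23} uses conditions on three derivatives of the metric.

Such hypotheses are verified one barrier at a time. They also look like hypotheses that a mollifier should supply: a self-concordant metric is nearly constant on small Dikin ellipsoids, so averaging should make it smoother without changing it much. This suggests the following question.
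\begin{center}
{\em Is second-order self-concordance a stronger requirement on a convex body than self-concordance?}
\end{center}

To make it precise, let $K\subset\R^n$ be a \emph{domain}, by which we mean a nonempty bounded open convex set. A \emph{barrier} on $K$ is a $C^3$ function with positive definite Hessian that tends to $+\infty$ at $\partial K$. For any function $f$ with positive definite Hessian, put
\[
s_\ell(f,x)=\sup_{v\ne0}\frac{|D^\ell f(x)[v,\dots,v]|}{(D^2f(x)[v,v])^{\ell/2}},
\qquad s_\ell(f)=\sup_x s_\ell(f,x).
\]

\begin{definition}[Self-concordance of class $k$]
Let $k\ge3$. A barrier $\phi$ is of \emph{class $k$} if it is $C^k$ and $s_\ell(\phi)\le(\ell-1)!$ for $3\le\ell\le k$. Its \emph{parameter} is $\vartheta(\phi)=s_1(\phi)^2$. We write $\vartheta_k(K)$ for the infimum of $\vartheta(\phi)$ over barriers of class $k$ on $K$.
\end{definition}

Class $3$ is standard self-concordance, and $\vartheta_3(K)$ is the usual optimal barrier parameter. The constants $(\ell-1)!$ are those of $-\log x$ and are only a normalization. Indeed $s_\ell(A\phi)=A^{1-\ell/2}s_\ell(\phi)$ for $A>0$, so the least $A$ for which $A\phi$ is of class $k$ is
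\[
\Gamma_k(\phi)=\max_{3\le\ell\le k}\Big(\frac{s_\ell(\phi)}{(\ell-1)!}\Big)^{2/(\ell-2)}.
\]
In particular, every $C^k$ barrier on $K$ satisfies
\begin{equation}\label{eq:scaling}
\vartheta_k(K)\le\Gamma_k(\phi)\,\vartheta(\phi).
\end{equation}

Class $4$ corresponds to second-order self-concordance. The definition in~\cite{GV22} has three parameters $(\gamma_1,\gamma_2,\gamma_3)$. The best values of the first and last are $\gamma_1=s_3(\phi)$ and $\gamma_3^2=s_4(\phi)$. The middle one bounds $\operatorname{Tr}(Dg(v)\,Dg^{-1}(w))$ by $n\gamma_2^2\|v\|_g\|w\|_g$, and one can always take $\gamma_2=\gamma_1$. Thus $\gamma_1^2+\gamma_2^2+\gamma_3^2$ equals $\Gamma_4(\phi)$ up to absolute constants. Our question now has two forms.
\begin{enumerate}
\item Given a self-concordant metric, how small can $\Gamma_4$ be made by passing to a Hessian metric within a constant factor of it?
\item Given only the domain, and complete freedom to choose the barrier, how much larger than $\vartheta_3(K)$ can $\vartheta_4(K)$ be?
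\end{enumerate}

The classical barriers show no gap. Hyperbolic barriers, including the logarithmic barrier of a polytope and $-\log\det$, belong to every class~\cite{Gul97b}. G\"uler~\cite{Gul97a} proved that the universal barrier satisfies self-concordance inequalities of every order, which gives $\vartheta_k(K)=O_k(n)$. That bound makes no use of a good barrier when one exists. In the other direction, the lower bounds of Nesterov and Nemirovskii~\cite{NN94}, Hildebrand~\cite{Hil13} and the recent preprint~\cite{Imp26} already hold for class $3$, so they do not distinguish between classes. We know of no earlier general bound on $\vartheta_4/\vartheta_3$ better than $O(n)$, and of no earlier example showing that this ratio is unbounded.

Our first theorem says that each additional derivative costs at most $\sqrt n$, and that the derivatives already under control cost nothing.

\begin{theorem}[Smoothing]\label{thm:upper}
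Let $\phi$ be a barrier of class $j\ge3$ on a domain $K\subset\R^n$, and let $0<\eta\le1/2$. There is a $C^\infty$ barrier $\psi$ on $K$ with
\[
(1-\eta)D^2\phi\preceq D^2\psi\preceq(1+\eta)D^2\phi,
\qquad \vartheta(\psi)\le(1+\eta)\vartheta(\phi),
\]
and, for every $\ell\ge3$,
\[
s_\ell(\psi)\le C_{j,\ell}\big(\sqrt n/\eta\big)^{(\ell-j)_+}.
\]
\end{theorem}

Here $(a)_+=\max\{a,0\}$. The second theorem shows that this cost cannot be avoided, even for domains that are almost balls, and even if the new barrier is unrelated to the old one.

\begin{theorem}[Separation]\label{thm:lower}
Let $j\ge3$, $0<\eta\le1$ and $n\ge2$. There are a domain $K\subset\R^n$, lying between two concentric Euclidean balls whose radii have ratio at most $1+\eta$, and a barrier $\phi$ of class $j$ on $K$ with $\vartheta(\phi)\le1+\eta$, such that the following hold for every $k>j$, with $c=c(k,\eta)>0$.
\begin{enumerate}
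\item[(i)] Every barrier $\psi$ of class $k$ on $K$ has $\vartheta(\psi)\ge c\,n^{(k-j)/(k-2)}$.
\item[(ii)] Every $\psi\in C^k(K)$ with $D^2\phi\preceq D^2\psi\preceq B\,D^2\phi$ has $\Gamma_k(\psi)\ge cB^{-2}n^{(k-j)/(k-2)}$.
\end{enumerate}
\end{theorem}

With $\eta=1/2$, Theorem~\ref{thm:upper} gives $\Gamma_k(\psi)\le C_kn^{(k-j)/(k-2)}$, because $(\ell-j)/(\ell-2)$ increases with $\ell$. By~\eqref{eq:scaling}, the two theorems therefore determine the gap between any two classes.

\begin{corollary}\label{cor:gap}
For $3\le j<k$ and $n\ge2$,
\[
c_k\,n^{\frac{k-j}{k-2}}\ \le\ \sup_{K\subset\R^n}\frac{\vartheta_k(K)}{\vartheta_j(K)}\ \le\ C_k\,n^{\frac{k-j}{k-2}}.
\]
\end{corollary}

For example, a single domain in $\R^n$ has $\vartheta_3\le1.01$, $\vartheta_4=\Theta(n^{1/2})$, $\vartheta_5=\Theta(n^{2/3})$, $\vartheta_6=\Theta(n^{3/4})$, and so on. As more derivatives are required, its advantage over a worst-case convex body disappears.

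\paragraph{Metrics for the Riemannian Langevin Algorithm.}
The number of iterations stated in~\cite{GV22} for accuracy $\delta$ in KL divergence is, up to a logarithm,
\[
\frac{n^{5/2}(\gamma_1^2+\gamma_2^2+\gamma_3^2)L_2+\sqrt nL_2^2+nL_3}{\alpha^2\delta},
\]
where $\alpha$ is the log-Sobolev constant of the target and $L_2,L_3$ are its smoothness parameters on the manifold. The case $(j,k)=(3,4)$ settles how small the factor $\gamma_1^2+\gamma_2^2+\gamma_3^2$ can be made when one starts from ordinary self-concordance.

\begin{corollary}\label{cor:rla}
Let $g=D^2\phi$ for a self-concordant barrier $\phi$. There is a $(C,C,Cn^{1/4})$-second-order self-concordant metric $\tilde g=D^2\psi$ with $\frac12g\preceq\tilde g\preceq\frac32g$. A log-Sobolev inequality with constant $\alpha$ for $g$ implies one with constant $2\alpha/3$ for $\tilde g$. On the other hand, for some $\phi$, every metric $D^2\psi$ within a constant factor of $g$ has $\gamma_1^2+\gamma_3^2=\Omega(\sqrt n)$.
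\end{corollary}

The log-Sobolev assertion holds because $g^{-1}\preceq\frac32\tilde g^{-1}$.

\begin{remark}
These results concern the existence of barriers and metrics. They do not bound the running time of RLA from below. We also make no claim about the cost of evaluating $\psi$, or about the values of $L_2$ and $L_3$ in the new metric.
\end{remark}

\subsection{Approach}

A mollifier adapted to $\phi$ has to change shape from point to point, and differentiating its shape uses up the regularity that we are trying to gain. We avoid this by smoothing on the dual side. For $\lambda>0$, let
\begin{equation}\label{eq:construction}
\Lambda(y)=\frac1\lambda\log\int_K e^{\lambda(\ip yx-\phi(x))}\,dx,
\qquad \psi(x)=\Lambda^*(x)=\sup_y\big(\ip yx-\Lambda(y)\big).
\end{equation}
Thus $\lambda\psi$ is, up to an additive constant, the Cram\'er transform of the density proportional to $e^{-\lambda\phi}$. For the uniform density this transform is the entropic barrier of Bubeck and Eldan~\cite{BE19}, and self-concordance of such transforms for other logconcave measures appears in~\cite{GLLST23,Paf26}. We take $\lambda$ of order $n$, so that each tilted measure in~\eqref{eq:construction} lives in one Dikin ellipsoid.

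The derivatives of $\Lambda$ are $\lambda^{\ell/2-1}$ times normalized cumulants $\kappa_\ell$ of one-dimensional marginals. Logconcavity gives $\kappa_\ell=O(1)$, which yields only $\Gamma_4(\psi)=O(n)$. We need $\kappa_\ell=O(\lambda^{1-\min\{\ell,j\}/2})$, with no dependence on dimension. The Laplace expansions of~\cite{KK26} concern the regime $n/\lambda\to0$. Here $n/\lambda$ is a constant, and $\ell$ may exceed the number of available derivatives of $\phi$. We express the cumulants through iterated Poisson equations, following Nourdin and Peccati~\cite{NP10}, and bound the solutions using the derivative flow of Langevin diffusion, in the manner of Mackey and Gorham~\cite{MG16}. Each iteration spends one derivative and gains a factor $\lambda^{-1/2}$.

For the lower bound, we show that any barrier of class $k$ yields a smooth function whose gradient approximates the slope of $\partial K$. So we need a boundary that cannot be smoothed. That dimension-free smoothing can fail goes back to Nemirovskii and Semenov~\cite{NS73}, who found a uniformly continuous function on the Hilbert ball that is not a uniform limit of functions with uniformly continuous second derivative. We need an obstruction at higher orders, with the right dependence on $n$. We perturb the ball by a multiple of
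\[
n^{-j/2}\sum_{i=1}^{m}\pm\cos(\pi\ip{\xi_i}x),\qquad |\xi_i|=\sqrt n,\quad m=n^{j-1}.
\]
Each wave has $j$th derivative of order one in its own direction. With random directions and signs, $n^{j-1}$ waves can be superposed while the first $j$ derivatives stay bounded, and together they produce a gradient of order one. A function with bounded $(j+1)$st derivative can reproduce only an $O(n^{-1/2})$ fraction of each wave.

One difficulty remains. Self-concordance bounds higher derivatives only in terms of the Hessian, so a barrier might follow the waves by having a very large Hessian in some directions. Convexity converts a large second derivative into a large first derivative nearby, and a bounded gradient can have a large component along only a few of the $\xi_i$. Lemmas~\ref{lem:oned} and~\ref{lem:uncorrelated} carry out this argument without losing a power of $n$.

\section{Preliminaries}

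\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $D$ for the Euclidean derivative, and $\|\cdot\|$ for the operator norm of a multilinear map. By Banach's theorem, the norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. Hence $s_\ell(f,x)=\|D^\ell f(x)\|$ in coordinates where $D^2f(x)=I$. The positive constants $c,C$ may change from line to line. They may depend on the orders $j,k,\ell$, and on a constant $A$ when one appears in the hypotheses, but never on the dimension.

We use the higher chain rule in the form
\begin{equation}\label{eq:chain}
D^r(h\circ G)[v_1,\dots,v_r]=\sum_{\mathcal P}D^{|\mathcal P|}h\big[D^{|S|}G[v_S]:S\in\mathcal P\big],
\end{equation}
where $\mathcal P$ ranges over the partitions of $\{1,\dots,r\}$.

\subsection{Self-concordance}

Let $\phi$ be a barrier of class $3$ on $K$, let $x\in K$, and put $r=\|v\|_x=(D^2\phi(x)[v,v])^{1/2}$. The following facts are standard~\cite{NN94}, \cite[Chapter 4]{Nes04}. If $r<1$, then $x+v\in K$ and
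\begin{equation}\label{eq:dikin}
(1-r)^2D^2\phi(x)\preceq D^2\phi(x+v)\preceq(1-r)^{-2}D^2\phi(x).
\end{equation}
Whenever $x+v\in K$,
\begin{equation}\label{eq:growth}
\phi(x+v)\ge\phi(x)+D\phi(x)[v]+r-\log(1+r).
\end{equation}
Finally, $\vartheta(\phi)\ge1$, and
\begin{equation}\label{eq:semibounded}
D\phi(x)[x'-x]\le\vartheta(\phi)\qquad\text{for all }x'\in\overline K.
\end{equation}

\subsection{Legendre transforms and partial minimization}

\begin{lemma}\label{lem:legendre}
Let $f$ be convex and $C^k$ near $x$, with $D^2f(x)\succ0$, and let $y=Df(x)$. Then $f^*$ is $C^k$ near $y$, $D^2f^*(y)=D^2f(x)^{-1}$, and for $3\le\ell\le k$,
\[
s_\ell(f^*,y)\le C\max\prod_i s_{\ell_i}(f,x).
\]
The maximum is over finite lists of integers $\ell_i\ge3$ with $\sum_i(\ell_i-2)=\ell-2$.
\end{lemma}

\begin{proof}
The map $G=Df^*$ is the local inverse of $Df$, which gives the first two claims. Choose coordinates with $D^2f(x)=DG(y)=I$. Differentiating $Df\circ G=\mathrm{id}$ a total of $r=\ell-1\ge2$ times gives
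\[
D^rG[v_1,\dots,v_r]=-\sum_{|\mathcal P|\ge2}D^{|\mathcal P|}(Df)\big[D^{|S|}G[v_S]:S\in\mathcal P\big].
\]
Assign weight $\ell_i-2$ to the factor $s_{\ell_i}(f,x)$. The outer derivative has weight $|\mathcal P|-1$. By induction, a block $S$ is bounded by products of weight $|S|-1$, the empty product if $|S|=1$. The total weight is $r-1=\ell-2$.
\end{proof}

\begin{lemma}\label{lem:partial}
Let $\psi(x,t)$ be a barrier of class $k$ on a domain $K\subset\R^n\times\R$, and let $M>0$. On the projection of $K$ to $\R^n$, the function
\[
F(x)=\min_t\big(\psi(x,t)+Mt\big)
\]
is $C^k$, has positive definite Hessian, and satisfies $s_\ell(F)\le C$ for $3\le\ell\le k$. At the minimizing $t$ we have $D\psi(x,t)=(DF(x),-M)$.
\end{lemma}

\begin{proof}
Since $K$ is bounded, $D\psi$ maps $K$ onto $\R^{n+1}$. Lemma~\ref{lem:legendre} gives $s_\ell(\psi^*)\le C$, and the restriction $h(y)=\psi^*(y,-M)$ inherits these bounds. If $t$ is the minimizer at $x$, then $D\psi(x,t)=(y,-M)$ for some $y$. Hence $Dh(y)=x$ and $h(y)=\ip xy-F(x)$. So $F=h^*$ on the projection, and $DF(x)=y$. Now apply Lemma~\ref{lem:legendre} to $h$.
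\end{proof}

\section{Smoothing a barrier}

\subsection{Cumulants and the derivative flow}

We write $\kappa_\ell(\zeta)$ for the $\ell$th derivative of $\log\E e^{s\zeta}$ at $s=0$.

\begin{lemma}\label{lem:cumulants}
Let $j\ge3$ and $0<\delta\le1$. Suppose that $V\in C^j(\R^n)$ satisfies
\[
\tfrac12I\preceq D^2V\preceq\tfrac32I,\qquad \|D^\ell V\|\le A\delta^{\ell-2}\quad(3\le\ell\le j)
\]
everywhere. Let $Z$ have density proportional to $e^{-V}$, and let $\zeta=\ip vZ$ with $|v|=1$. Then for every $\ell\ge3$,
\[
|\kappa_\ell(\zeta)|\le C\delta^{\min\{\ell,j\}-2}.
\]
\end{lemma}

\begin{proof}
Let $P_t$ and $\mathcal L$ be the semigroup and generator of
\[
dZ_t=-DV(Z_t)\,dt+\sqrt2\,dB_t.
\]
By the Bakry--\'Emery criterion~\cite{BGL14}, the law of $Z$ satisfies the Poincar\'e inequality $\Var h\le2\,\E|Dh|^2$. For square-integrable $h$, define
\[
Th=\partial_v(-\mathcal L)^{-1}(h-\E h).
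\]
Then
\begin{equation}\label{eq:L2}
\E(Th)^2\le\E\big[(h-\E h)(-\mathcal L)^{-1}(h-\E h)\big]\le2\,\E h^2.
\end{equation}
Integration by parts gives $\E[e^{s\zeta}h]=\E e^{s\zeta}\,\E h+s\,\E[e^{s\zeta}Th]$. Put $h_0(z)=\ip vz$ and $h_{i+1}=Th_i$. Iterating the identity $N$ times gives
\[
\frac{d}{ds}\log\E e^{s\zeta}=\sum_{i<N}s^i\,\E h_i+O(|s|^N)\qquad(s\to0).
\]
Therefore
\begin{equation}\label{eq:cumulant}
\kappa_\ell(\zeta)=(\ell-1)!\,\E h_{\ell-1}.
\end{equation}

Next we bound the derivatives of $Z_t$ with respect to its starting point. The noise is additive, so for each Brownian path these solve ordinary differential equations. We claim that
\begin{equation}\label{eq:flow}
\|D^rZ_t\|\le C\delta^{r-1}e^{-t/2}\qquad(1\le r\le j-1).
\end{equation}
Solutions of $\dot w=-D^2V(Z_t)w$ contract at rate $1/2$, which proves the case $r=1$. For $r\ge2$, the derivative $D^rZ_t$ starts at zero and solves the same equation with a forcing term. This term is the part of~\eqref{eq:chain}, applied to $-DV\circ Z_t$, with $|\mathcal P|\ge2$. By induction, each summand has norm at most
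\[
C\delta^{|\mathcal P|-1}\prod_{S\in\mathcal P}\big(\delta^{|S|-1}e^{-t/2}\big)\le C\delta^{r-1}e^{-t}.
\]
Since $\int_0^te^{-(t-s)/2}e^{-s}ds\le2e^{-t/2}$, the claim follows.

For $h\in C^r(\R^n)$ with $1\le r\le j-1$, let
\[
[h]_r=\max_{1\le i\le r}\delta^{1-i}\sup_z\|D^ih(z)\|.
\]
Equations~\eqref{eq:chain} and~\eqref{eq:flow} give $[P_th]_r\le Ce^{-t/2}[h]_r$. When $[h]_r$ is finite, we may therefore differentiate $Th=\int_0^\infty\partial_vP_th\,dt$ under the integral, and obtain
\[
\sup|Th|\le C[h]_r,\qquad\text{and}\qquad [Th]_{r-1}\le C\delta[h]_r\quad\text{if }r\ge2.
\]
Starting from $[h_0]_{j-1}=1$, we get $[h_i]_{j-1-i}\le C\delta^i$ for $0\le i\le j-2$. Hence $\sup|h_i|\le C\delta^{i-1}$ for $1\le i\le j-1$. By~\eqref{eq:cumulant}, this proves the lemma for $\ell\le j$. For $\ell>j$, apply~\eqref{eq:L2} repeatedly to $h_{j-1}$ to get $\E h_{\ell-1}^2\le C\delta^{2(j-2)}$.
\end{proof}

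\subsection{Reduction to a Dikin ellipsoid}

The next lemma transfers these bounds to the density $e^{-\lambda f}$ for a barrier $f$, whose Hessian we control only near its minimizer.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_0$ with the following property. Let $f$ be a barrier of class $j\ge3$ with $f(0)=0$, $Df(0)=0$ and $D^2f(0)=I$. Let $\lambda\ge C_0n$, and let $X$ have density proportional to $e^{-\lambda f}$. Then
\[
|\E X|\le C_0\sqrt{n/\lambda},\qquad\|\lambda\Cov(X)-I\|\le C_0\sqrt{n/\lambda},
\]
and for $|v|=1$ and $\ell\ge3$,
\[
\lambda^{\ell-1}|\kappa_\ell(\ip vX)|\le C\lambda^{(\ell-j)_+/2}.
\]
\end{lemma}

\begin{proof}
\emph{A strongly convex extension.}
By~\eqref{eq:dikin}, on $\{|x|\le1/2\}$ we have $\|D^\ell f\|\le2^\ell(\ell-1)!$ for $3\le\ell\le j$. So $R(x)=f(x)-|x|^2/2$ satisfies $\|D^iR(x)\|\le16|x|^{3-i}$ there, for $0\le i\le3$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $0<\rho\le1/4$, define on all of $\R^n$
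\[
\tilde f(x)=\tfrac12|x|^2+\chi(|x|^2/\rho^2)R(x).
\]
The $i$th derivative of the cutoff has norm at most $C\rho^{-i}$. The product rule gives
\begin{equation}\label{eq:extension}
\|D^2\tilde f(x)-I\|\le C_1\min\{|x|,\rho\}
\end{equation}
with $C_1$ absolute. Fix an absolute $\rho$ with $C_1\rho\le1/2$. Then also $\|D^\ell\tilde f\|\le C$ for $3\le\ell\le j$. Thus $V(z)=\lambda\tilde f(z/\sqrt\lambda)$ satisfies the hypotheses of Lemma~\ref{lem:cumulants} with $\delta=\lambda^{-1/2}$. Let $Z$ and $\zeta$ be as in that lemma.

\emph{Mean and variance of $Z$.}
Since $DV(0)=0$, strong convexity and integration by parts give
\[
\E|Z|^2\le2\,\E\ip Z{DV(Z)}=2n.
\]
Integration by parts also gives $\Cov(\partial_vV(Z),\zeta)=1$. By the Poincar\'e inequality and~\eqref{eq:extension}, we have $\Var\zeta\le2$ and
\[
\Var(\partial_vV(Z)-\zeta)\le2\,\E|(D^2V(Z)-I)v|^2\le4C_1^2n/\lambda.
\]
Therefore $|1-\Var\zeta|=|\Cov(\partial_vV(Z)-\zeta,\zeta)|\le3C_1\sqrt{n/\lambda}$.

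\emph{Comparison of $\sqrt\lambda X$ and $Z$.}
Put $a=\rho/4$, and extend $f$ by $+\infty$ outside its domain. For $|x|\le\rho$ we have $f(x)=\tilde f(x)\le|x|^2$. For $|x|\ge\rho$, both functions are at least $a|x|\ge2a^2+a|x|/2$. For $f$ this follows from~\eqref{eq:growth}, and for $\tilde f$ from strong convexity. Let $\omega_n$ be the volume of the unit ball. Using $(1+\sqrt\lambda|x|)^\ell\le C_\ell e^{\lambda a|x|/4}$, we find for $f_\circ\in\{f,\tilde f\}$ that
\[
\int_{|x|>\rho}(1+\sqrt\lambda|x|)^\ell e^{-\lambda f_\circ}dx\le C_\ell\,e^{-2\lambda a^2}n!\Big(\frac4{\lambda a}\Big)^n\omega_n,
\qquad
\int_{|x|\le\rho}e^{-\lambda f_\circ}dx\ge e^{-\lambda a^2}a^n\omega_n.
\]
If $\lambda\ge4n/a^2$, the ratio of these integrals is at most $C_\ell e^{-\lambda a^2}$. So the moments of $\sqrt\lambda\ip vX$ and $\zeta$ up to order $\ell$ are at most $C_\ell\lambda^{\ell/2}$, and they differ by at most $C_\ell\lambda^{\ell/2}e^{-\lambda a^2}$. Cumulants are fixed polynomials in the moments, so for every $\ell\ge1$,
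\[
\big|\lambda^{\ell/2}\kappa_\ell(\ip vX)-\kappa_\ell(\zeta)\big|\le C_\ell\,e^{-\lambda a^2/2}.
\]
The cases $\ell=1,2$ give the first two claims. For $\ell\ge3$, multiply by $\lambda^{\ell/2-1}$ and use Lemma~\ref{lem:cumulants}.
\end{proof}

\subsection{The smoothed barrier}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define $\Lambda$ and $\psi$ by~\eqref{eq:construction} with $\lambda=C_2n/\eta^2$, where $C_2$ is a large absolute constant.

We first check that $\psi$ is a barrier on $K$. The function $\Lambda$ is smooth with positive definite Hessian. For $x\in K$, the function $\Lambda(y)-\ip yx$ is coercive, because the integral in~\eqref{eq:construction} includes a ball around $x$. Hence $x=D\Lambda(y)$ for some $y$, and $\psi$ is smooth near $x$ with positive definite Hessian. If $x\in\partial K$ has outer normal $w$, dominated convergence gives $\ip{rw}x-\Lambda(rw)\to\infty$ as $r\to\infty$. So $\psi=+\infty$ on $\partial K$, and by lower semicontinuity $\psi$ tends to $+\infty$ there.

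Now fix $x\in K$ and let $y=D\psi(x)$. Up to an additive constant, the construction commutes with affine changes of coordinates. We may therefore assume that $\phi-\ip y\cdot$ is minimized at $0$ and that $D^2\phi(0)=I$. In particular $y=D\phi(0)$, so $|y|^2\le\vartheta(\phi)$. Apply Lemma~\ref{lem:local} to $f=\phi-\phi(0)-\ip y\cdot$. We have
\[
x=D\Lambda(y)=\E X,\qquad D^2\Lambda(y)=\lambda\Cov(X),\qquad D^\ell\Lambda(y)[v,\dots,v]=\lambda^{\ell-1}\kappa_\ell(\ip vX).
\]
For large $C_2$, the lemma and~\eqref{eq:dikin} show that $D^2\phi(x)$, $D^2\Lambda(y)$ and $D^2\psi(x)=D^2\Lambda(y)^{-1}$ are all within $\eta/4$ of $I$. This proves the comparison of Hessians. It also gives
\[
s_1(\psi,x)^2=D^2\Lambda(y)[y,y]\le(1+\eta)\vartheta(\phi).
\]

Finally, Lemma~\ref{lem:local} gives $s_\ell(\Lambda,y)\le C\lambda^{(\ell-j)_+/2}$. If $\ell_i\ge3$ and $\sum_i(\ell_i-2)=\ell-2$, then
\[
\sum_i(\ell_i-j)_+\le(\ell-j)_+,
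\]
because each positive term on the left equals $(\ell_i-2)-(j-2)$. Lemma~\ref{lem:legendre} now gives $s_\ell(\psi,x)\le C\lambda^{(\ell-j)_+/2}$.
\end{proof}

\section{A function that cannot be smoothed}\label{sec:waves}

In this section, $j\ge3$ is fixed, $n$ is sufficiently large, and $m=n^{j-1}$.

\subsection{Choosing the frequencies}

\begin{lemma}\label{lem:frame}
For $n\ge n_0(j)$ there are $\xi_1,\dots,\xi_m\in\R^n$, each of length $\sqrt n$, such that:
\begin{enumerate}
\item[(a)] $|\ip{\xi_i}{\xi_l}|\le n^{3/4}$ whenever $i\ne l$.
\item[(b)] For every integer $p\ge2$ and every $|w|\le1$, one can write $\ip{\xi_i}w=a_i+b_i$ with
\[
\sum_ia_i^2\le C_pn,\qquad\sum_i|b_i|^p\le C_pm.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be an $m\times n$ matrix of independent standard Gaussians, and let $\mathbf g$ be a standard Gaussian vector in $\R^m$. The Chevet--Gordon inequality~\cite{Gor85} states that for any norm $N$ on $\R^m$,
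\[
\E\sup_{|w|\le1}N(Gw)\le\E N(\mathbf g)+\sqrt n\sup_{|y|\le1}N(y).
\]
Apply it to $N_p(y)=\min\{n^{-1/2}|a|+m^{-1/p}\|b\|_p:a+b=y\}$. The right side is at most $A_p=(\E|\mathbf g_1|^p)^{1/p}+1$. By Markov's inequality, with probability at least $1/2$ we have $\sup_{|w|\le1}N_p(Gw)\le2^pA_p$ for all $p\ge2$ simultaneously.

Let $\xi_i$ be the $i$th row of $G$, rescaled to length $\sqrt n$. A given row has length below $\sqrt n/2$ with probability at most $e^{-cn}$. A given pair violates (a) with probability at most $2e^{-\sqrt n/2}$. Since $m$ is polynomial in $n$, with probability tending to one neither event occurs for any row or pair. In that case each row is multiplied by at most $2$, so the bounds on $N_p$ give (b).
\end{proof}

\subsection{Bounding the first $j$ derivatives}

\begin{lemma}\label{lem:waves}
There are signs $\sigma_i\in\{-1,1\}$ and a constant $c_j>0$ such that
\[
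u(x)=\frac{c_j}{\sqrt{mn}}\sum_{i=1}^m\sigma_i\cos(\pi\ip{\xi_i}x)
\]
satisfies $\|D^\ell u(x)\|\le1$ for all $|x|\le6$ and $0\le\ell\le j$.
\end{lemma}

For a fixed $x$, this is an estimate of a known type for sums of random rank-one tensors; see~\cite{ACS25}. We need it uniformly in $x$, and give a direct proof.

\begin{proof}
Choose the signs independently and uniformly. Since $\sqrt{mn}=n^{j/2}$, it suffices to show for each $0\le\ell\le j$ that
\begin{equation}\label{eq:sup}
\E_\sigma\sup_{|x|\le6,\ |v|\le1}\Big|\sum_i\sigma_i\ip{\xi_i}v^\ell\cos^{(\ell)}(\pi\ip{\xi_i}x)\Big|\le Cn^{j/2}.
\end{equation}
Let $L=n^{1/(4j)}$ and $p=4j^2+j$, so that $L^{4j}n\le m\le L^{p-j}$. Let $t_i(v)$ be the point of $[-L,L]$ nearest to $\ip{\xi_i}v$. Decompose $\ip{\xi_i}v=a_i+b_i$ by Lemma~\ref{lem:frame}(b). Replacing each $\ip{\xi_i}v$ by $t_i(v)$ changes the sum in~\eqref{eq:sup} by at most
\[
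\sum_{i:\,|a_i+b_i|>L}|a_i+b_i|^j\le\sum_i|2a_i|^j+L^{j-p}\sum_i|2b_i|^p\le Cn^{j/2}.
\]
The first inequality follows by considering which of $|a_i|$ and $|b_i|$ is larger.

The truncated sum is $\ip\sigma{\Phi(x,v)}$, where $\Phi_i(x,v)=t_i(v)^\ell\cos^{(\ell)}(\pi\ip{\xi_i}x)$. We claim that $\Phi$ is $C\sqrt m$-Lipschitz on $\{|x|\le6,\ |v|\le1\}$. Put $q_i=1+|t_i(v)|\le2L$. Since $|t_i(v)|\le\min\{|a_i|,L\}+|b_i|$,
\[
\sum_iq_i^{4j}\le C\Big(m+L^{4j}\sum_ia_i^2+\sum_i|b_i|^{4j}\Big)\le Cm.
\]
The one-sided derivative of $\Phi_i$ along a unit vector $w$, in either argument, has absolute value at most $Cq_i^j|\ip{\xi_i}w|$. Decomposing $\ip{\xi_i}w=a_i'+b_i'$ in the same way, we obtain
\[
\sum_iq_i^{2j}\ip{\xi_i}w^2\le2(2L)^{2j}\sum_i(a_i')^2+2\Big(\sum_iq_i^{4j}\Big)^{1/2}\Big(\sum_i(b_i')^4\Big)^{1/2}\le Cm.
\]
This proves the claim.

Thus $\ip\sigma\Phi$ has subgaussian increments with respect to $C\sqrt m$ times the Euclidean distance, on a subset of the ball of radius $7$ in $\R^{2n}$. Also $|\Phi(0,0)|\le\sqrt m$. Dudley's entropy bound~\cite[Section 8.1]{Ver18} gives
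\[
\E_\sigma\sup|\ip\sigma\Phi|\le\sqrt m+C\sqrt m\int_0^7\sqrt{2n\log(21/r)}\,dr\le C\sqrt{mn},
\]
which completes the proof of~\eqref{eq:sup}.
\end{proof}

\subsection{A vector field that detects the waves}

The function $u$ is now fixed. Let $k>j$ and $d=4k$. From here on, $o(1)$ denotes a quantity bounded by a function of $n,j,k$ alone that tends to zero as $n\to\infty$.

Write $\Delta f(r)=f(r+1)-f(r)$, and let $\varphi$ be the standard Gaussian density on $\R$. Define a bounded function supported on $[0,d]$ by
\[
\tau(r)=(-1)^{d-1-l}\binom{d-1}l\frac1{\varphi(r)}\qquad\text{for }l\le r<l+1,\quad l=0,\dots,d-1.
\]
For a standard Gaussian $\zeta$ and $f\in C^1[0,d]$, integrating over each unit interval gives
\begin{equation}\label{eq:difference}
\E[f'(\zeta)\tau(\zeta)]=\Delta^df(0).
\end{equation}
Let $X\sim N(0,I/n)$, so that each $\zeta_i=\ip{\xi_i}X$ is a standard Gaussian, and put
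\[
Y=\frac1{\sqrt{mn}}\sum_{i=1}^m\sigma_i\tau(\zeta_i)\,\xi_i.
\]

\begin{lemma}\label{lem:test}
We have
\[
\E|Y|^2\le C,\qquad\E\ip XY=0,\qquad\E\ip{Du(X)}Y=2^dc_j+o(1).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:difference}, $\tau$ is orthogonal in $L^2(\varphi)$ to all polynomials of degree at most $d-2$. This gives $\E\ip XY=0$. Let $\varrho_{il}=\ip{\xi_i}{\xi_l}/n$ be the correlation of $\zeta_i$ and $\zeta_l$. The orthonormal Hermite polynomials satisfy $\E[H_r(\zeta_i)H_s(\zeta_l)]=\varrho_{il}^r\mathbf 1_{r=s}$, and the expansion of $\tau$ starts in degree $d-1$. So for $h\in L^2(\varphi)$ and $i\ne l$, Lemma~\ref{lem:frame}(a) gives
\[
\big|\varrho_{il}\,\E[h(\zeta_i)\tau(\zeta_l)]\big|\le|\varrho_{il}|^d\,\|h\|_{L^2(\varphi)}\|\tau\|_{L^2(\varphi)}\le Cn^{-k}\|h\|_{L^2(\varphi)}.
\]
Separating the diagonal terms, we conclude that
\[
\E\Big\langle\frac1{\sqrt{mn}}\sum_i\sigma_ih(\zeta_i)\xi_i,\ Y\Big\rangle=\E[h(\zeta)\tau(\zeta)]+O\big(mn^{-k}\|h\|_{L^2(\varphi)}\big),
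\]
where $mn^{-k}\le n^{-2}$. Taking $h=\tau$ bounds $\E|Y|^2$. For the last claim take $h=f'$ with $f(r)=c_j\cos(\pi r)$, and note that $\Delta f=-2f$ and $d$ is even.
\end{proof}

\subsection{Self-concordant functions miss the waves}

Let
\[
\Psi(y)=\min\{|y|,|y|^{k/2}\}.
\]
The following lemma bounds a high-order difference of a self-concordant function by its first derivative alone. No upper bound on the second derivative is assumed.

\begin{lemma}\label{lem:oned}
Let $f\in C^k[-1,d+1]$ satisfy $f''>0$ and $s_3(f),s_k(f)\le A$. Then
\[
|\Delta^df(0)|\le C\int_{-1}^{d+1}\Psi(f'(r))\,dr.
\]
\end{lemma}

\begin{proof}
Let $Q=\max_{[0,d]}|f'|=\max\{f'(d),-f'(0)\}$. Since $f'$ is increasing, $|f'|\ge Q$ throughout one of the intervals $[-1,0]$ and $[d,d+1]$. So the integral is at least $\Psi(Q)$. We always have $|\Delta^df(0)|\le2^{d-1}Q$. This suffices when $Q$ is at least a constant, so we may assume that $Q\le1$ and $(2Q)^{-1/2}\ge Ad$.

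By the mean value theorem, $f''\le2Q$ at some point of $[0,1]$. The function $(f'')^{-1/2}$ is $(A/2)$-Lipschitz, so it is at least $\frac12(2Q)^{-1/2}$ on $[0,d]$. Hence $f''\le8Q$ there, and
\[
|\Delta^df(0)|\le2^{d-k}\max_{[0,d]}|f^{(k)}|\le2^{d-k}A(8Q)^{k/2}=C\Psi(Q).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:uncorrelated}
Let $M=\mu\,n^{(k-j)/(k-2)}$ with $0<\mu\le1$. Let $F$ be $C^k$ near the ball $\{|x|\le3\}$, and suppose that on this ball
\[
D^2F\succ0,\qquad s_3(F),\,s_k(F)\le A,\qquad|DF|\le AM.
\]
Let $J=DF/M$ on the ball and $J=0$ outside it. Then
\[
|\E\ip{J(X)}Y|\le C\big(\sqrt\mu+o(1)\big).
\]
\end{lemma}

\begin{proof}
Put $\beta=M/n$. Fix $i$ and write $X=X'+\zeta_i\xi_i/n$, where $X'$ is orthogonal to $\xi_i$ and independent of $\zeta_i$. Suppose that $|X'|\le2$. For $n\ge(d+1)^2$, the points $X'+r\xi_i/n$ with $-1\le r\le d+1$ lie in the ball. The function $f(r)=F(X'+r\xi_i/n)$ has derivative $\beta\ip{J(X'+r\xi_i/n)}{\xi_i}$. We apply~\eqref{eq:difference} and Lemma~\ref{lem:oned}, and use that $\varphi\ge c$ on $[-1,d+1]$, to get
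\[
\beta\,\big|\E\big[\ip{J(X)}{\xi_i}\tau(\zeta_i)\mid X'\big]\big|=|\Delta^df(0)|\le C\,\E\big[\Psi(\beta\ip{J(X)}{\xi_i})\mid X'\big].
\]
The event $|X'|>2$ has probability at most $e^{-n/2}$, and $J$ and $\tau$ are bounded. Summing over $i$ gives
\begin{equation}\label{eq:correlation}
|\E\ip{J(X)}Y|\le\frac C{\beta\sqrt{mn}}\,\E\sum_i\Psi(\beta\ip{J(X)}{\xi_i})+C\sqrt m\,e^{-n/2}.
\end{equation}

We bound the sum for each value of $X$. Since $|J|\le A$, Lemma~\ref{lem:frame}(b) with $p=k$ gives $\ip{J(X)}{\xi_i}=a_i+b_i$ with $\sum a_i^2\le Cn$ and $\sum|b_i|^k\le Cm$. The function $\Psi$ is increasing in $|y|$, so $\Psi(\beta(a_i+b_i))\le\Psi(2\beta a_i)+\Psi(2\beta b_i)$. It is also bounded by both $|y|^{k/2}$ and $|y|^{3/2}$. Using the second bound for the terms with $|a_i|>1$, and the first for all others, we get
\[
\Psi(2\beta a_i)\le C(\beta^{k/2}+\beta^{3/2}a_i^2),\qquad\Psi(2\beta b_i)\le C\beta^{k/2}(1+|b_i|^k).
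\]
So the sum in~\eqref{eq:correlation} is at most $C(m\beta^{k/2}+n\beta^{3/2})$. Since $\beta=\mu\,(n/m)^{1/(k-2)}\le\mu$, the first term of~\eqref{eq:correlation} is at most
\[
C\Big(\sqrt{m/n}\;\beta^{(k-2)/2}+\sqrt{n/m}\;\beta^{1/2}\Big)\le C\big(\mu^{(k-2)/2}+\mu^{1/2}\big)\le C\sqrt\mu.\qedhere
\]
\end{proof}

\section{Barriers on a perturbed ball}

We prove Theorem~\ref{thm:lower} in dimension $n+1$, which changes only the constants. Let $u$ be the function of Lemma~\ref{lem:waves}, or $u=0$ if $n<n_0(j)$. For $0<\epsilon\le1/2$ and $z=(x,t)\in\R^n\times\R$ with $|z|<6$, put
\[
H(z)=\frac{25-|z|^2}2-\epsilon u(x),\qquad K=\{|z|<6:H(z)>0\}.
\]
Then $\frac12I\preceq-D^2H\preceq\frac32I$. So $K$ is convex, and it lies between the balls of radii $\sqrt{25-2\epsilon}$ and $\sqrt{25+2\epsilon}$. We have $H\le13$ on $K$, and $H(0)\ge12$.

\subsection{A barrier of class $j$}

\begin{lemma}\label{lem:goodbarrier}
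For a suitable $C_j$, the function $\phi=-(1+C_j\epsilon)\log H$ is a barrier of class $j$ on $K$, and $\vartheta(\phi)\le1+C_j\epsilon$.
\end{lemma}

\begin{proof}
Let $\phi_0=-\log H$. Fix $z\in K$ and $v\ne0$, and put $a=-DH[v]/H$ and $b=-D^2H[v,v]/H>0$. Then $D\phi_0[v]=a$ and $D^2\phi_0[v,v]=a^2+b$, so $\vartheta(\phi_0)\le1$.

Scale $v$ so that $a^2+b=1$. Then $|v|^2\le2H$, and for $3\le\ell\le j$ we have
\[
|D^\ell H[v,\dots,v]|/H\le\epsilon(2H)^{\ell/2}/H\le C\epsilon.
\]
Up to order $j$, the Taylor coefficients of $r\mapsto H(z+rv)/H(z)$ are therefore within $C\epsilon$ of those of
\[
1-ar-br^2/2=(1-\alpha_1r)(1-\alpha_2r).
\]
Here $\alpha_1,\alpha_2$ are real, and $\alpha_1^2+\alpha_2^2=a^2+b=1$. Taking logarithms gives
\[
|D^\ell\phi_0[v,\dots,v]|\le(\ell-1)!\,|\alpha_1^\ell+\alpha_2^\ell|+C\epsilon\le(\ell-1)!+C\epsilon.
\]
Thus $\Gamma_j(\phi_0)\le1+C_j\epsilon$.
\end{proof}

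We take $\epsilon$ to be a small multiple of $\eta$, depending only on $j$. Then $K$ and $\phi$ have the radii and parameter required in Theorem~\ref{thm:lower}.

\subsection{Arbitrary barriers of class $k$}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $\psi$ be a barrier of class $k$ on $K$ with finite parameter $\theta$. Since $\theta\ge1$, we may assume that $n$ is large in terms of $k$ and $\epsilon$.

Over $\{|x|\le4\}$, the lower boundary of $K$ is the graph of
\[
U(x)=-\sqrt{25-|x|^2-2\epsilon u(x)},\qquad\text{with}\qquad DU(x)=\frac{x+\epsilon Du(x)}{|U(x)|}.
\]
On this ball, $2\le|U|\le6$ and $|DU|,\|D^2U\|\le C$. Let $r\in(0,1)$, to be chosen below, and put $M=\theta/r^2$. Let $F$ be the function of Lemma~\ref{lem:partial}.

We first show that $DF/M$ approximates $DU$. Fix $|x|\le3$ and a unit vector $e$. The minimizer $t$ in the definition of $F(x)$ satisfies $t>U(x)$ and $D\psi(x,t)=(DF(x),-M)$. Apply~\eqref{eq:semibounded} at $(x,t)$ with the boundary point $(x+re,U(x+re))$. This gives
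\[
r\ip{DF(x)}e\le\theta+M\big(U(x+re)-U(x)\big)\le Mr\ip{DU(x)}e+CMr^2.
\]
As $e$ is arbitrary,
\begin{equation}\label{eq:slope}
|DF(x)/M-DU(x)|\le Cr\qquad(|x|\le3).
\end{equation}
In particular $|DF|\le CM$ on this ball. Define $J$ as in Lemma~\ref{lem:uncorrelated}.

Next we replace $1/|U|$ by a constant. Let $\bar X$ be the point of $\{|x|\le3\}$ nearest to $X$. Then $1/|U(\bar X)|$ is a $C$-Lipschitz function of $X$. Its mean $q$ lies in $[1/6,1/2]$, and its variance is at most $C/n$ by the Gaussian Poincar\'e inequality. The event $|X|>3$ has exponentially small probability, and $|Du|\le C\sqrt m$ on all of $\R^n$. Together with~\eqref{eq:slope}, these facts give
\[
\Big(\E\big|J(X)-q\,(X+\epsilon Du(X))\big|^2\Big)^{1/2}\le Cr+o(1).
\]
By Lemma~\ref{lem:test} and the Cauchy--Schwarz inequality,
\[
\E\ip{J(X)}Y\ge c\epsilon-Cr-o(1).
\]
Choose $r$ to be a small multiple of $\epsilon$, depending only on $j$ and $k$. For large $n$, the right side is then at least $c\epsilon/2$.

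Write $M=\mu\,n^{(k-j)/(k-2)}$. If $\mu\le1$, then Lemma~\ref{lem:uncorrelated} applies with $A=C$, by Lemma~\ref{lem:partial} and~\eqref{eq:slope}, and it yields $\sqrt\mu\ge c\epsilon$. So in all cases $\mu\ge c\epsilon^2$, and
\[
\theta=r^2M\ge c\,\epsilon^4\,n^{(k-j)/(k-2)}.\qedhere
\]
\end{proof}

\subsection{Equivalent Hessian metrics}

Part (ii) assumes no bound on the gradient of $\psi$. On our domain, such a bound follows from the comparison of Hessians.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Subtracting a linear function, we may assume that $D\psi(0)=0$. The function $\psi-\phi$ is convex on a bounded set and hence bounded below, so $\psi$ is a barrier. We will show that $\vartheta(\psi)\le CB^2$. The claim then follows from part (i) and~\eqref{eq:scaling}.

Up to constant factors, the local norm $\|v\|_z$ of $\phi$ equals
\[
\frac{|v|}{\sqrt{H(z)}}+\frac{|DH(z)[v]|}{H(z)}.
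\]
Fix $z\in K$ and $v$ with $\|v\|_z\le1$. Put $h=H(z)$, and $z_r=(1-r)z$ for $0\le r\le1$. By concavity,
\[
H(z_r)\ge(1-r)h+12r\ge c(h+r).
\]
We have $|v|\le C\sqrt h$ and $|DH(z)[v]|\le Ch$. Since $\|D^2H\|\le3/2$, it follows that $|DH(z_r)[v]|\le C(h+r\sqrt h)$. Using also $|DH|\le C$ and $h+r\le14$, we obtain
\[
\|v\|_{z_r}\le C\sqrt{\frac h{h+r}},\qquad\|z\|_{z_r}\le\frac C{h+r}.
\]
By the Cauchy--Schwarz inequality and $D^2\psi\preceq BD^2\phi$,
\[
|D\psi(z)[v]|\le\int_0^1\big|D^2\psi(z_r)[z,v]\big|\,dr\le CB\int_0^1\frac{\sqrt h}{(h+r)^{3/2}}\,dr\le CB.
\]
Since $D^2\psi\succeq D^2\phi$, this gives $s_1(\psi)\le CB$.
\end{proof}

\section{Discussion}

Two questions remain open.
\begin{enumerate}
\item The extremal domains in Corollary~\ref{cor:gap} have bounded $\vartheta_j$. For intermediate values, Theorem~\ref{thm:upper} and the universal barrier give $\vartheta_4\le C\min\{\sqrt n\,\vartheta_3,\,n\}$. Is it always true that $\vartheta_4\le C\sqrt{n\,\vartheta_3}$? The construction~\eqref{eq:construction} with $\lambda=n/\vartheta_3$ is a candidate, but its tilted measures are no longer confined to a Dikin ellipsoid.
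\item The Dikin walk is analyzed in~\cite{LLV20} under \emph{strong} self-concordance, which bounds the first derivative of the metric in Frobenius norm. What is the worst-case price of that condition, when the barrier may be chosen freely?
\end{enumerate}

\end{document}
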